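# A Cube-Root Law for Client Selection: The Optimal High-Accuracy Wall-Clock Time of FedAvg on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client selection in federated learning trades the duration of a round against the number of rounds. Existing designs optimize an upper bound over a restricted family of rules, usually independent sampling. This paper studies the optimum over all rules. We consider FedAvg on $L$-smooth, $\mu$-strongly convex client losses, with exact local gradients, nonnegative aggregation weights, and local and global step lengths at most $1/L$. The rule may choose up to $K$ clients per round, their weights and their local steps with full knowledge of the losses. Suppose that $L/\mu\ge8$, the effective number of clients is at least $4K^2$, and no client's heterogeneity bound is below half the average. We prove that, for small $\epsilon$, the optimal worst-case time to reach error $\epsilon$ is $\Theta\big(W\mu^{-1}\sqrt{L/\epsilon}\big)$. Here $W$ is an explicit function of $K$ and the clients' round times, data weights and heterogeneity bounds, and the hidden constants are absolute. A timetable drawn before training attains this time, with visit frequencies that follow a cube-root law. Finally, we show that the sign restriction is necessary: with signed steps, $O(\epsilon^{-1/4}\log(1/\epsilon))$ rounds suffice for fixed problem parameters, without further smoothness.

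## I. Introduction

In federated learning (FL), a server trains a model on data that remain with many clients. The standard method, FedAvg [2], contacts a few clients in each round and waits for their updates. Two kinds of heterogeneity govern its running time. Clients differ in speed (*system heterogeneity*), so a round lasts as long as its slowest participant. They also differ in their data (*statistical heterogeneity*), so neglecting a slow client biases the model.

Luo, Xiao, Wang, Huang and Tassiulas [1] treated both effects in one optimization problem. They sample clients independently and minimize an approximate round time multiplied by a bound on the number of rounds. Let client $i$ have data weight $p_i$, gradient bound $G_i$ and round time $t_i$. In their closed-form case, the sampling probability is proportional to $p_iG_i/\sqrt{t_i}$, and the time bound is of order $1/\epsilon$.

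This leaves open how much selection can achieve. A rule could correlate its choices over time, group slow clients, or react to observed losses and gradients. Optimizing one upper bound does not limit any of these alternatives.

**Key Question:** *What is the least wall-clock time that any client selection and weighting rule can give FedAvg, and which rule attains it?*

There are three obstacles. (1) An adaptive rule can cancel sampling noise, so variance arguments do not give a lower bound. (2) Weights and step sizes may vary arbitrarily, so a run has no epoch structure. (3) Grouping slow clients saves time, but their gradients may all point in the same direction.

Our contributions are as follows. All concern smooth, strongly convex losses and exact local gradients.

- *Lower Bound for Arbitrary Selection:* We construct a single instance on which every run with nonnegative weights and step lengths at most $1/L$ is slow (Theorem 1). The bound requires $L/\mu\ge8$, $K\sum_ip_i^2\le1/4$ and small $\epsilon$. It holds run by run, so it covers rules that know all the data.

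- *Optimal Scheduling Algorithm:* We give a randomized timetable with time $O(W\mu^{-1}\sqrt{L/\epsilon})$ plus a term logarithmic in $1/\epsilon$ (Theorem 2). Under the conditions in the abstract, it is optimal in $\epsilon,L,\mu,K$ and all $p_i,G_i,t_i$ simultaneously (Corollary 2).

- *Scheduling Principles:* Up to rounding and a cap, the timetable visits client $i$ with frequency proportional to $(p_i^2G_i^2/t_i)^{1/3}$. In the same regime, a group of $m$ comparable stragglers benefits from only about $\sqrt m$ parallel slots.

- *Role of Signs:* If learning rates and weights may be negative, the exponent improves from $1/2$ to $1/4$, up to a logarithm (Theorem 3). This needs only Lipschitz gradients, but the constant grows rapidly with the number of clients.

## II. Related Work

One line of work selects clients by gradient norms [3], local losses [4], or latency together with data heterogeneity [1], [5]. Grouping clients into speed tiers was proposed in [7]. Mohri et al. [6] study Lipschitz convex finite sums with unequal query costs and prove a lower bound when the number of components is large relative to $1/\epsilon^2$. We study high accuracy, where every client is visited many times.

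A second line concerns the order of visits. With $N$ equally weighted components and heterogeneity bound $G$, random reshuffling has error $\tilde\Theta(LG^2N/(\mu^2R^2))$ after a large number $R$ of steps [8], [11], [13]. Cyclic and reshuffled participation give related gains in FL [9], [10]. Thus the exponent $1/2$ in our upper bound is known for equal costs.

For arbitrary permutations with a constant step size, Rajput, Lee and Papailiopoulos [12] proved an $R^{-2}$ lower bound. Cha, Lee and Yun [13] sharpened it to $\Omega(LG^2/(\mu^2R^2))$. Gradient balancing [14] matches its dependence on $N$ and $R$ up to logarithms and a dimension-dependent factor. Corollary 1 raises this lower bound by a factor of $N$ in dimension $N+2$. It also allows arbitrary visit sequences and varying steps, provided they are at most $1/L$.

Methods with additional state, such as SCAFFOLD [15], converge linearly with exact gradients and are outside our lower bound. The optimal time complexities in [16] concern such unrestricted algorithms. Splitting methods reduce bias through symmetric orders or negative steps [17], [18], but their higher-order analysis uses higher derivatives.

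We borrow three ideas. The shifted iterate in Section V follows [8], and its geometric epochs follow [19]. Using a jump in curvature to turn oscillation into bias appears in [11], [13].

Section III gives the model. Section IV proves the lower bound, and Section V gives the matching algorithm. Section VI treats signed steps, and Section VII concludes.

## III. Preliminaries and System Model

### A. Federated Learning

There are $N$ clients with weights $p_i>0$ summing to one. The goal is to minimize $F=\sum_ip_iF_i$ over $\mathbb R^d$. Write $w^*$ for the minimizer and $F^*=F(w^*)$. All norms are Euclidean.

**Assumption 1.** *Each $F_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2.** *For given positive numbers $G_i$ and $D$, we have $\|\nabla F_i(w^*)\|\le G_i$ and $\|w^0-w^*\|\le D$.*

We call $1/\|p\|^2$ the *effective number of clients*. It equals $N$ for uniform weights. The letters $c,C$ denote positive absolute constants that may change between occurrences.

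### B. System Model of FL with Arbitrary Selection

*1) Selection Model:* In round $r$, the server chooses a set $S_r$ of at most $K$ clients. Client $i\in S_r$ starts from $w^{r-1}$, takes $E_{r,i}\ge1$ gradient steps on $F_i$ with learning rate $\eta_{r,i}$, and returns $w_i^r$. The server sets
$$w^r=w^{r-1}+\sum_{i\in S_r}\omega_{r,i}\,(w_i^r-w^{r-1}).\tag{1}$$
Put $\gamma_{r,i}=\omega_{r,i}\eta_{r,i}E_{r,i}$ and $\gamma_r=\sum_{i\in S_r}\gamma_{r,i}$. A run is *admissible* if
$$\omega_{r,i}\ge0,\qquad 0<\eta_{r,i}E_{r,i}\le 1/L,\qquad \gamma_r\le1/L.\tag{2}$$
An admissible rule is any procedure that produces admissible runs. It may be random and may depend on the functions $F_i$ in any way. Algorithm 1 of [1] is such a rule whenever its steps satisfy (2).

*2) Wall-Clock Time Model:* As in [1], a run takes time $T=\sum_r\max_{i\in S_r}t_i$, where $t_i>0$. We do not charge for extra local steps. This strengthens the lower bound, and our algorithm uses only one local step.

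### C. Problem Formulation

For fixed parameters, consider
$$\textbf{P1:}\qquad T^*(\epsilon)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathbb E[T].$$
The supremum is over instances of any dimension satisfying Assumptions 1 and 2. The infimum is over admissible rules whose final model has $\mathbb E[F(w^R)]-F^*\le\epsilon$ on every instance.

Let $a_i=p_iG_i$ and $\bar G=\sum_ia_i$. For an integer $s$, put $\tau_s=2^s$ and define the *tier*
$$\mathcal C_s=\{i:\tau_s/2<t_i\le\tau_s\},\qquad A_s=\sum_{i\in\mathcal C_s}a_i.$$
Sums over $s$ range over nonempty tiers. Our answer involves
$$W=\Big[\sum_i\Big(\frac{a_it_i}{K}\Big)^{2/3}+\sum_s(A_s\tau_s)^{2/3}\Big]^{3/2},\qquad T_0=\frac1K\sum_it_i+\sum_s\tau_s.\tag{3}$$
Up to a constant, $T_0$ is the time needed to contact every client once.

## IV. Lower Bound for Arbitrary Selection

Throughout this section, assume $\kappa\ge8$ and $K\|p\|^2\le1/4$. Set
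$$g=\min_iG_i/\bar G\in(0,1],\qquad \rho=1+K\|p\|.$$

### A. The Hard Instance

The instance has one coordinate for each client and each tier, measuring how far it is ahead of or behind its share of the training. A last coordinate accumulates the size of these deviations.

For $y\in\mathbb R^N$, let $\bar y=\sum_ip_iy_i$ and define
$$B_0y=\Big((a_ky_k)_{k},\ \big(\textstyle\sum_{k\in\mathcal C_s}a_ky_k\big)_s\Big),\qquad By=B_0(y-\bar y\mathbf 1).$$
Let $\xi_i=gB\mathbf e_i/(3p_i)$, where $\mathbf e_i$ is the $i$th unit vector. Since $B\mathbf 1=0$, we have $\sum_ip_i\xi_i=0$. Since $\|B_0\mathbf e_i\|=\sqrt2a_i$ and $\|B_0\mathbf 1\|\le\sqrt2\bar G$, we also have
$$\|\xi_i\|\le\sqrt2\,g(G_i+\bar G)/3\le G_i.$$

Write $w=(u,z)$ with $z$ scalar. Let $\lambda=L/4$ and $\zeta=\sqrt{\mu/\lambda}$, and let $\mathcal P$ be the convex cone $\{\|u\|\le\zeta z\}$. Define
$$F_i(w)=\frac\mu2\|w\|^2+\frac{\lambda+\mu}{2}\operatorname{dist}(w,\mathcal P)^2-\langle\xi_i,u\rangle,\qquad w^0=(0,D).\tag{4}$$
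Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $F_i$ is $\mu$-strongly convex, with smoothness constant at most $\lambda+2\mu\le L/2$. Moreover, $w^*=0$ and $F(w)-F^*\ge\mu z^2/2$. Both assumptions hold.

For $z\ge0$, the middle term of (4) equals $\frac\lambda2(\|u\|-\zeta z)_+^2$. In that region,
$$\nabla_uF_i=\nu(w)\,u-\xi_i,\qquad \partial_zF_i\le2\mu z-\tfrac12\sqrt{L\mu}\,\|u\|,\tag{5}$$
for a scalar $\nu(w)\in[0,L/2]$.

### B. Effect of One Round

**Lemma 1.** *Every admissible run on (4) has $z^r\ge0$ and satisfies*
$$z^r\ge(1-2\mu\gamma_r)z^{r-1}+\frac{\sqrt{L\mu}}{60}\gamma_r\|u^{r-1}\|,\tag{6}$$
$$u^r=m_ru^{r-1}+\sum_{i\in S_r}\theta_{r,i}\xi_i,\tag{7}$$
*for some $m_r\in[1-L\gamma_r/2,1]$ and $\theta_{r,i}\in[\gamma_{r,i}/2,\gamma_{r,i}]$.*

*Proof.* Consider client $i$ starting from $(u,z)$ with $z\ge0$. By (5), its local iterates satisfy
$$z_{l+1}\ge(1-2\mu\eta)z_l+\tfrac12\eta\sqrt{L\mu}\|u_l\|\ge0,\qquad u_{l+1}=(1-\eta\nu_l)u_l+\eta\xi_i.$$
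Let $\alpha_l=\prod_{j<l}(1-\eta\nu_j)$, which lies in $[1-\eta EL/2,1]\subseteq[1/2,1]$. Then $u_l=\alpha_l(u+q_l\xi_i)$, where $q_0=0$ and $q_{l+1}-q_l=\eta/\alpha_{l+1}\in[\eta,2\eta]$. Also $\alpha_Eq_E\in[\eta E/2,\eta E]$. Substituting in (1) gives (7).

We claim that $\|u+q_l\xi_i\|\ge\|u\|/2$ for at least one fifth of the indices $l<E$. This is trivial if $u=0$ or $\xi_i=0$. Otherwise put $x=\|u\|/(\eta\|\xi_i\|)$. The inequality holds for all $l\le x/4$. It can fail only when $q_l/\eta\in(x/2,3x/2)$, which happens for at most $\lceil x\rceil\le4(\lfloor x/4\rfloor+1)$ indices. The claim follows.

Thus $\sum_{l<E}\|u_l\|\ge E\|u\|/20$. Since $(1-2\mu\eta)^E\ge1-2\mu\eta E\ge3/4$, we obtain
$$z_E-z\ge\eta E\big(-2\mu z+\sqrt{L\mu}\,\|u\|/60\big).$$
Summing with the nonnegative weights gives (6), and hence $z^r\ge0$. ∎

### C. From Accuracy to Visit Counts

Let $n_k$ count the rounds that contain client $k$. Let $R_s$ count the rounds that contain some client of tier $s$.

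**Lemma 2.** *There are absolute constants $c,C$ such that the following holds. Suppose*
$$0<\epsilon\le c\min\{\mu D^2,\ g^4\bar G^2\|p\|^2/L\},\tag{8}$$
*and an admissible run on (4) ends with $z^R\le\sqrt{2\epsilon/\mu}$. Then*
$$\sum_k\frac{a_k^2}{(n_k+2\kappa)^2}+\sum_s\frac{A_s^2}{(R_s+2\kappa)^2}\le C\,\frac{\rho^2\mu^2\epsilon}{g^4L}.\tag{9}$$

*Proof.* **Step 1: the deviations are small on average.** We have $1-2\mu\gamma_r\ge\exp(-4\mu\gamma_r)$. If $\sum_r\gamma_r<1/\mu$, then (6) gives $z^R\ge\exp(-4)D$, contradicting (8). So there is a final stretch of rounds with $\sum_r\gamma_r\in[1/\mu,2/\mu]$. From now on we consider only rounds in this stretch. By (6),
$$\sum_r\gamma_r\|u^{r-1}\|\le C\mu^{-1}\sqrt{\epsilon/L}.$$
Put $v^r=3u^r/g$ and $\sigma=C_1g^{-1}\sqrt{\epsilon/L}$. Choose the absolute constant $C_1$ so that $\sum_r\gamma_r\|v^{r-1}\|\le\sigma/(100\mu)$.

Call round $r$ *good* if $\|v^{r-1}\|\le\sigma$, and *bad* otherwise. Let $\ell_r=(1-m_r)\|v^{r-1}\|/\sigma$. Then
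$$\sum_{r\text{ bad}}\gamma_r\le\frac{0.01}{\mu},\qquad\sum_r\ell_r\le\kappa.\tag{10}$$

**Step 2: client clocks.** Give client $i$ a clock $y_i$ that starts at zero and increases by $\theta_{r,i}/p_i$ whenever $i\in S_r$. Define the *length* of round $r$ as
$$\Delta_r=\bar y^r-\bar y^{r-1}\in[\gamma_r/2,\gamma_r].$$
The total length lies in $[1/(2\mu),2/\mu]$. Equation (7) reads $v^r=m_rv^{r-1}+B(y^r-y^{r-1})$. Therefore, for good rounds $r\le r'$,
$$\|B(y^{r'-1}-y^{r-1})\|\le\sigma\Big(2+\sum_{r\le j<r'}\ell_j\Big).\tag{11}$$

Let $b_k=p_k(y_k^{r'-1}-y_k^{r-1})$. Round $j$ contributes to $b$ a nonnegative vector with at most $K$ nonzero entries and sum $\Delta_j$. Hence $\|b\|^2\ge\sum_j\Delta_j^2/K$. Coordinate $k$ of the vector in (11) is $G_k(b_k-p_k\sum_j\Delta_j)$. With $\delta=\sigma/(g\bar G)$, it follows that
$$\Big(\sum_{r\le j<r'}\Delta_j^2\Big)^{1/2}\le\sqrt K\Big[\delta\Big(2+\sum_{r\le j<r'}\ell_j\Big)+\|p\|\sum_{r\le j<r'}\Delta_j\Big].\tag{12}$$

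**Step 3: short good rounds carry a constant fraction of the length.** Set $\chi=100\delta/\|p\|$. For small enough $c$, condition (8) gives $\kappa+1\le1/(\mu\chi)$.

Define the *segment* of round $r$ as $\lfloor\sum_{j<r}\ell_j\rfloor$. Its *cell* is the pair consisting of its segment and $\lfloor\bar y^{r-1}/\chi\rfloor$. Both indices are nondecreasing in $r$. So there are at most $\kappa+1$ segments and at most $3/(\mu\chi)$ cells.

We discard four kinds of rounds.

(a) The bad rounds have total length at most $0.01/\mu$.

(b) The very last good round has length at most $1/L\le0.125/\mu$.

(c) Let $r$ be the last good round of its cell, other than the round in (b). Let $r'$ be the next good round. Since $\sqrt K\|p\|\le1/2$, inequality (12) yields
$$\Delta_r\le2\sqrt K\delta\Big(2+\sum_{r\le j<r'}\ell_j\Big)+\sum_{r<j<r'}\Delta_j.$$
The ranges $[r,r')$ are disjoint, the last sum contains only bad rounds, and $2\sqrt K\delta\le\chi/100$. These rounds therefore have total length at most
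$$\frac{\chi}{100}\Big(\frac6{\mu\chi}+\kappa\Big)+\frac{0.01}\mu\le\frac{0.08}\mu.$$

(d) Apply (12) to the first and last good rounds of each cell. The rounds not yet discarded satisfy
$$\sum_r\Delta_r^2\le\frac3{\mu\chi}K(103\delta)^2\le\frac{320K\|p\|\delta}{\mu}.$$
Those longer than $\Delta_*=3200K\|p\|\delta$ have total length at most $0.1/\mu$. Discard them too.

Let $\mathcal I$ be the union of the intervals $[\bar y^{r-1},\bar y^r)$ over the remaining rounds. Then $|\mathcal I|\ge1/(6\mu)$.

**Step 4: a clock with few jumps cannot follow the mean.** Take $x\in\mathcal I$ in the interval of round $r$, and let $r_0$ be the first good round of its segment. Define
$$\varphi(x)=B_0(y^{r-1}-x\mathbf 1)-By^{r_0-1}.$$
By (11),
$$\|\varphi(x)\|\le3\sigma+\sqrt2\,\bar G\Delta_*\le C\rho\sigma/g.\tag{13}$$

Coordinate $k$ of $\varphi(x)$ has the form $a_k(\psi(x)-x)$. The function $\psi$ changes only when client $k$ is selected or the segment changes. So it takes at most $q=n_k+2\kappa$ values. The points within distance $t$ of these values have measure at most $2qt$. Hence
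$$\int_{\mathcal I}(\psi(x)-x)^2\,dx\ge\int_0^\infty2t\,(|\mathcal I|-2qt)_+\,dt=\frac{|\mathcal I|^3}{12q^2}.$$
The same argument applies to the coordinate of tier $s$, with $A_s$ and $R_s$ in place of $a_k$ and $n_k$. Summing over coordinates and comparing with (13) proves (9). ∎

### D. Main Lower Bound

**Theorem 1 (Wall-Clock Lower Bound).** *Let $\kappa\ge8$ and $K\|p\|^2\le1/4$, and let $\epsilon$ satisfy (8). Consider any admissible run on the instance (4), whose dimension is at most $2N+1$. If some convex combination $\hat w$ of its iterates has $F(\hat w)-F^*\le\epsilon$, then*
$$T+\kappa T_0\ \ge\ c\,\frac{g^2}{\rho}\cdot\frac W\mu\sqrt{\frac L\epsilon}.$$

*Proof.* Some iterate has $z\le\sqrt{2\epsilon/\mu}$. Truncate the run there and apply Lemma 2.

Each round has at most $K$ clients, so $\sum_kn_kt_k/K\le T$. A round whose slowest tier is $s$ lasts more than $\tau_s/2$, while $\sum_{s'\le s}\tau_{s'}\le2\tau_s$. Thus $\sum_sR_s\tau_s\le4T$.

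For positive numbers $\alpha_j,\beta_j,x_j$, Hölder's inequality gives
$$\Big(\sum_j(\alpha_j\beta_j)^{2/3}\Big)^{3/2}\le\Big(\sum_j\frac{\alpha_j^2}{x_j^2}\Big)^{1/2}\sum_j\beta_jx_j.$$
Apply it to the triples $(a_k,t_k/K,n_k+2\kappa)$ and $(A_s,\tau_s,R_s+2\kappa)$. With (9), this gives
$$W\le C\rho\mu g^{-2}\sqrt{\epsilon/L}\,(5T+2\kappa T_0).\qquad∎$$

**Corollary 1 (Arbitrary Data Orders).** *Let $N\ge4$, $\kappa\ge8$, $p_i=1/N$ and $G_i=G$. There is an instance of dimension $N+2$ on which every sequence of $R\ge\kappa N$ incremental gradient steps, with step sizes in $(0,1/L]$, has error at least*
$$c\min\Big\{\mu D^2,\ \frac{LG^2N}{\mu^2R^2}\Big\}.$$

*Proof.* Take $K=1$ and $t_i=1$. Then $g=1$, $\rho\le3/2$, $W\ge G\sqrt N$ and $T_0=N+1$. If the error satisfies (8), apply Theorem 1. Otherwise it exceeds $c\min\{\mu D^2,G^2/(NL)\}$, which suffices because $R\ge\kappa N$. ∎

In this regime, no ordering of the data improves on the rate of random reshuffling by more than logarithmic factors.

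## V. Optimal Client Scheduling Algorithm

This section needs only Assumptions 1 and 2.

### A. The Timetable

Let $\lceil x\rceil_2$ be the least number in $\{1,2,4,\dots\}$ that is at least $x$. For a resolution $\beta>0$, set
$$M_s=\Big\lceil\beta\Big(\frac{A_s^2}{\tau_s}\Big)^{1/3}\Big\rceil_2,\qquad n_i=\min\Big\{M_s,\ \Big\lceil\beta\Big(\frac{Ka_i^2}{t_i}\Big)^{1/3}\Big\rceil_2\Big\}\quad(i\in\mathcal C_s).\tag{14}$$
Here $n_i$ is the number of visits to client $i$ per cycle, and it divides $M_s$. Put $h=1/(2L)$.

> **Algorithm 1: One epoch at resolution $\beta$**
>
> 1. For each tier, independently draw $\psi_s$ uniformly from $[0,1/M_s)$. Its *slots* are $\psi_s+j/M_s$ for $0\le j<M_s$.
> 2. For each $i\in\mathcal C_s$, independently draw $\phi_i$ uniformly from the first $M_s/n_i$ slots of its tier. Assign $i$ to the slots $\phi_i+j/n_i$ for $0\le j<n_i$.
> 3. Form a *cycle* by taking all slots in increasing order. Split the clients of each slot into as few rounds of size at most $K$ as possible. A round with client set $S$ performs
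> $$w\leftarrow w-h\sum_{i\in S}\frac{p_i}{n_i}\nabla F_i(w).$$
> 4. Run this cycle $\lceil16\kappa\rceil$ times.

These rounds are admissible, with $E=1$, $\eta=h$ and $\omega_i=p_i/n_i$. Over a cycle, the weights $\gamma_{r,i}$ of client $i$ sum to $hp_i$.

Tier $s$ uses at most $M_s+\sum_{i\in\mathcal C_s}n_i/K$ rounds per cycle. Since $\lceil x\rceil_2\le1+2x$, a cycle takes time at most
$$2T_0+4\beta W^{2/3}.\tag{15}$$
We also have
$$\Phi:=\sum_i\frac{a_i^2}{n_i^2}+\sum_s\frac{A_s^2}{M_s^2}\le\frac{2W^{2/3}}{\beta^2}.\tag{16}$$
Indeed, the clients of tier $s$ with $n_i=M_s$ contribute at most $A_s^2/M_s^2$ to the first sum. The remaining terms are bounded directly by (14).

### B. Convergence Bound

Let $v_i=p_i\nabla F_i(w^*)$, so that $\|v_i\|\le a_i$ and $\sum_iv_i=0$. With $\{\cdot\}$ denoting the fractional part, define
$$b_i(x)=\frac{1/2-\{n_i(x-\phi_i)\}}{n_i},\qquad Z(x)=h\sum_iv_ib_i(x).$$
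The function $Z$ has period one and is constant between slots. Each visit to client $i$ makes it jump by $hv_i/n_i$. Let $Z_r$ be $Z(0)$ plus the jumps of all visits served before round $r$. It returns to $Z(0)$ after each cycle.

**Lemma 3.** *We have $\mathbb E\|Z(0)\|^2\le h^2\Phi/4$. Over one cycle, $\mathbb E\sum_r\gamma_r\|Z_r\|^2\le3h^3\Phi$.*

*Proof.* Fix $x$. Given the $\psi_s$, the variables $b_i(x)$ are independent and bounded by $1/(2n_i)$. Averaging over the equally spaced values of $\phi_i$ shows that, for $i\in\mathcal C_s$, the conditional mean is
$$\bar b_s(x)=\frac{1/2-\{M_s(x-\psi_s)\}}{M_s}.$$
These means are independent across tiers, centered, and bounded by $1/(2M_s)$. Therefore the terms of
$$\frac{Z(x)}h=\sum_s\sum_{i\in\mathcal C_s}v_i\big(b_i(x)-\bar b_s(x)\big)+\sum_s\Big(\sum_{i\in\mathcal C_s}v_i\Big)\bar b_s(x)$$
are orthogonal in mean square. This proves the first claim. The same decomposition holds for left limits.

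Now fix one visit of a client $j\in\mathcal C_s$, and condition on $\phi_j$. This determines $\psi_s$ and the slot $x$ of the visit. The terms of client $j$ and tier $s$ become deterministic, and their sum has norm at most $a_j/(2n_j)+A_s/(2M_s)$. The other terms remain centered and orthogonal. Hence $\mathbb E\|Z(x-)\|^2\le h^2\Phi/2$.

Let $X$ be the sum of $a_i/n_i$ over the other clients in this slot. Each other client of the tier is present independently with probability $n_i/M_s$. Thus
$$\mathbb EX^2\le(A_s/M_s)^2+\sum_ia_i^2/n_i^2\le\Phi.$$
The round containing the visit has $\|Z_r\|\le\|Z(x-)\|+hX$, so $\mathbb E\|Z_r\|^2\le3h^2\Phi$. Finally, the visits have deterministic weights $hp_j/n_j$, which sum to $h$. ∎

**Lemma 4.** *Let $d_-$ and $d_+$ be the values of $\mathbb E\|w-w^*\|^2$ before and after an epoch. Let $\hat w$ be the model at the start of a uniformly random cycle of the epoch. Then*
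$$\mu d_+\le\frac{\mu d_-}8+\frac{40\Phi}L,\qquad\mathbb E F(\hat w)-F^*\le\mu d_-+\frac{7\Phi}L.$$

*Proof.* Define
$$H_r(w)=\sum_{i\in S_r}\gamma_{r,i}\big[F_i(w)-F_i(w^*)-\langle\nabla F_i(w^*),w-w^*\rangle\big].$$
This function is $L\gamma_r$-smooth and $\mu\gamma_r$-strongly convex, with minimum value zero at $w^*$. Put $U_r=\nabla H_r(w^{r-1})$ and $I_r=\langle U_r,w^{r-1}-w^*\rangle$. Convexity, cocoercivity and strong convexity give
$$I_r\ge H_r(w^{r-1}),\qquad\|U_r\|^2\le L\gamma_rI_r,\qquad I_r\ge\mu\gamma_r\|w^{r-1}-w^*\|^2.\tag{17}$$

The update can be written as $w^r+Z_{r+1}=w^{r-1}+Z_r-U_r$. Let $V_r=\|w^{r-1}+Z_r-w^*\|^2$. By (17), we have $\|U_r\|^2\le I_r/2$ and $2|\langle U_r,Z_r\rangle|\le I_r/2+2L\gamma_r\|Z_r\|^2$. Expanding the square gives
$$V_{r+1}\le V_r-I_r+2L\gamma_r\|Z_r\|^2\le\Big(1-\frac{\mu\gamma_r}2\Big)V_r+3L\gamma_r\|Z_r\|^2.\tag{18}$$

The epoch has total weight $\Gamma=\lceil16\kappa\rceil h\in[8/\mu,8.5/\mu]$. By Lemma 3,
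$$\mathbb EV_{\rm start}\le2d_-+h^2\Phi/2,\qquad\mathbb EV_{\rm end}\le\exp(-4)\,\mathbb EV_{\rm start}+9L\Gamma h^2\Phi.$$
Hence $d_+\le2\mathbb EV_{\rm end}+h^2\Phi/2\le d_-/8+160\kappa h^2\Phi$. This is the first claim.

For the second, consider a cycle that starts at $w$. Summing over its rounds gives $h(F(w)-F^*)=\sum_rH_r(w)$. Smoothness and $\|\nabla H_r\|^2\le2L\gamma_rH_r$ imply
$$H_r(w)\le2H_r(w^{r-1})+L\gamma_r\|w-w^{r-1}\|^2.$$
Also $\|w-w^{r-1}\|\le\|Z(0)\|+\|Z_r\|+\sum_j\|U_j\|$, and (17) gives $(\sum_j\|U_j\|)^2\le Lh\sum_jI_j$. Consequently,
$$h(F(w)-F^*)\le3\sum_rI_r+3Lh\|Z(0)\|^2+3L\sum_r\gamma_r\|Z_r\|^2.$$
Sum over the cycles, telescope the first inequality of (18), and apply Lemma 3. The result is
$$\mathbb EF(\hat w)-F^*\le\frac{3\,\mathbb EV_{\rm start}}\Gamma+27.75\,Lh^2\Phi\le\mu d_-+28Lh^2\Phi.\qquad∎$$

**Theorem 2 (Wall-Clock Upper Bound).** *Under Assumptions 1 and 2, for every $K\ge1$ and $\epsilon>0$, there is an admissible rule whose final model has expected error at most $\epsilon$ and whose time always satisfies*
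$$T\le C\Big[\frac W\mu\sqrt{\frac L\epsilon}+\kappa T_0\log\Big(2+\frac{\mu D^2}\epsilon\Big)\Big].$$
*Its schedule and stopping round are drawn before training and depend only on the stated parameters.*

*Proof.* Let $\epsilon_j=4^{J-j}\epsilon/2$, where $J\ge0$ is the least integer with $\epsilon_0\ge\mu D^2$. For $j=1,\dots,J$, run Algorithm 1 at resolution
$$\beta_j=\sqrt{160W^{2/3}/(L\epsilon_j)}.$$
By (16), epoch $j$ has $\Phi\le L\epsilon_j/80$. Lemma 4 and induction give $\mu\,\mathbb E\|w-w^*\|^2\le\epsilon_j$ after it.

Run one more epoch at resolution $\beta_J$, and stop at the start of a uniformly random cycle. The expected error is at most $\epsilon_J+7\epsilon_J/80\le\epsilon$. The time bound follows from (15), since the $\beta_j$ grow geometrically. ∎

### C. Properties of Optimal Client Selection

**Corollary 2 (Solution of P1).** *Suppose $\kappa\ge8$, $1/\|p\|^2\ge4K^2$, and $G_i\ge\bar G/2$ for all $i$. Then, for all $\epsilon$ below a threshold depending on the parameters,*
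$$c\,\frac W\mu\sqrt{\frac L\epsilon}\ \le\ T^*(\epsilon)\ \le\ C\,\frac W\mu\sqrt{\frac L\epsilon}.$$

*Proof.* Here $g\ge1/2$ and $\rho\le3/2$. A rule with expected error at most $\epsilon$ has error at most $2\epsilon$ with probability at least $1/2$. Apply Theorem 1 to those runs, and use Theorem 2 for the upper bound. The terms involving $T_0$ are $o(\epsilon^{-1/2})$. ∎

Three principles follow in this regime.

*1) Cube-root frequencies:* By (14), it is optimal up to constants to visit client $i$ in proportion to $(p_iG_i)^{2/3}t_i^{-1/3}$, subject to rounding and the tier cap. Both exponents are smaller in magnitude than those of the rule $p_iG_i\,t_i^{-1/2}$ in [1].

*2) Limited value of feedback:* Knowing all losses and gradients improves the worst-case time by at most an absolute constant over a timetable drawn in advance.

*3) Limited value of parallelism:* A tier of $m$ clients with equal $a_i$ contributes, up to constants,
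$$(A_s\tau_s)^{2/3}\big(1+m^{1/3}K^{-2/3}\big)$$
to $W^{2/3}$. Raising $K$ beyond $\sqrt m$ changes this by at most a constant factor. Larger rounds visit each client more often, but they do not shorten the gaps between visits to the tier as a whole.

## VI. Effect of Signed Steps

The proof of (6) uses the signs in (2). We now show that this restriction cannot be removed.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and allow negative learning rates and weights in (1). There is a data-independent schedule with $K=1$ and at most two local steps per round that reaches error $\epsilon$ in $O(\epsilon^{-1/4}\log(1/\epsilon))$ rounds as $\epsilon\to0$. Its steps obey the upper bounds in (2) in absolute value. The hidden constant depends on $N,p_i,G_i,L,\mu,D$, but not on the dimension.*

*Proof.* We construct a fixed cycle whose weights are constants and whose learning rates are constant multiples of a small parameter $h$. Start it at $w$ with $\|w-w^*\|\le D$.

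Because the gradients are Lipschitz, every iterate and gradient query in the cycle has the form
$$w-h\sum_kY_kp_k\nabla F_k(w)+O(h^2),$$
where the *position* $Y\in\mathbb R^N$ depends only on the schedule. The cycle ends exactly at $w-h\sum_jc_jp_{i_j}\nabla F_{i_j}(x_j)$. Here $x_j$ is the $j$th query, $i_j$ is its client, and we call the constant $c_j$ its *mass*.

Queries whose positions differ by a multiple of $\mathbf 1$ lie within $O(h^2+h\|w-w^*\|)$ of each other. We will arrange that, for each client, the masses sum to $N!$ on the class $\mathbb R\mathbf 1$ and to zero on every other class modulo $\mathbb R\mathbf 1$. The cycle then maps $w$ to
$$w-hN!\,\nabla F(w)+O(h^3+h^2\|w-w^*\|).\tag{19}$$

*Moving mass along a line.* Let $t$ be the $i$th coordinate of the current position. One local step of client $i$ moves it to any $t'$ and places mass $t'-t$ at $t$. For $x\ne t$, two local steps with learning rate $hp_i(x-t)$ and weight $(t'-t)/(2(x-t))$ also move it to $t'$. They place mass $(t'-t)/2$ at each of $t$ and $x$. For $x=t$, use the one-step move instead.

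Given $b\ne0$ and $x$, first go from $t$ to $t-2b$ with second query $t-2b$. Next, return to $t$ with second query $x$. Finally, take one step to $t+b$. All masses cancel except for mass $b$ at $x$. Thus any move of client $i$ can place its whole mass at any point of the line along which it moves.

On each coset of $\operatorname{span}\{\mathbf e_i,\mathbf 1\}$, always place this mass in one fixed class modulo $\mathbb R\mathbf 1$. On the zero coset, use the zero class. It now suffices that the signed lengths of client $i$'s moves sum to $N!$ on its zero coset and to zero on its other cosets.

*Cancelling the other cosets.* Put $f_i=\mathbf e_1+\dots+\mathbf e_{i-1}$. A *sweep* of size $b$ from $Y$ moves clients $1,\dots,N$ by $b$ in turn. It returns to $Y$ modulo $\mathbb R\mathbf 1$, and client $i$ moves on the coset of $Y+bf_i$. A reversed sweep uses the same cosets with opposite lengths.

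For each nonempty $I\subseteq\{1,\dots,N\}$, do the following, with positions taken modulo $\mathbb R\mathbf 1$.

1. Move from $0$ to $Y_I=-\sum_{k\in I}f_k$.
2. Perform $N!/|I|$ sweeps of size $|I|$, reversed if $|I|$ is even.
3. Retrace the first path.

The first and third parts cancel on every coset. The second gives client $i$ signed length $(-1)^{|I|+1}N!$ on the coset of
$$Y_I+|I|f_i=\sum_{k\in I}(f_i-f_k).$$
Adding $i$ to $I$, or removing it, leaves this vector unchanged and reverses the sign. All sets therefore cancel in pairs except $I=\{i\}$, which contributes $N!$ on the zero coset. This proves (19).

For small $h$, equation (19) gives
$$\|w^+-w^*\|\le(1-hN!\mu/2)\|w-w^*\|+O(h^3).$$
In particular, every cycle starts within distance $D$ of $w^*$. After $O(h^{-1}\log(1/h))$ cycles, the distance is $O(h^2)$ and the error is $O(h^4)$. Take $h$ to be a small multiple of $\epsilon^{1/4}$. ∎

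## VII. Conclusion and Future Work

We determined, up to absolute constants, the best high-accuracy wall-clock time that admissible client selection can give FedAvg under the conditions of Corollary 2. The answer has one cost for individual clients and another for speed tiers. A timetable with cube-root frequencies attains it, and full knowledge of the data does not improve its worst-case order.

Several questions remain. The bounds need not match when $K$ exceeds the square root of the effective number of clients, or when some $G_i$ is far below the average. We have not treated gradient noise or steps longer than $1/L$. Theorem 3 is not a practical method, and we do not know the optimal exponent for signed steps under Lipschitz gradients alone.

## References

[1] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," *IEEE INFOCOM*, 2022. arXiv:2112.11256.

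[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723.

[4] Y. J. Cho, J. Wang, and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243.

[5] H. Vardhan, X. Yu, T. Rosing, and A. Mazumdar, "Client selection in federated learning with data heterogeneity and network latencies," arXiv:2504.01921.

[6] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020.

[7] Z. Chai et al., "TiFL: A tier-based federated learning system," *HPDC*, 2020.

[8] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

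[9] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[10] G. Malinovsky, S. Horváth, K. Burlachenko, and P. Richtárik, "Federated learning with regularized client participation," preprint, 2023.

[11] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," *ICML*, 2020.

[12] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" *ICLR*, 2022.

[13] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

[14] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[15] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

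[16] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[17] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," arXiv:2504.04274.

[18] S. Blanes, F. Casas, and A. Murua, "Splitting methods for differential equations," *Acta Numerica*, 2024.

[19] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *JMLR*, 2014.
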